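\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Rank Stabilization for Fine-Tuning with LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large language models are often fine-tuned with low-rank adapters (LoRA), which add a scaled product $\gamma_rBA$ of rank at most $r$ to a frozen weight matrix. Kalajdzievski's rank stabilization theorem says that the adapter's outputs and input gradients stay of order one as $r$ grows exactly when $\gamma_r$ has order $1/\sqrt r$. Its proof expands both factors through a coupled induction. We give a proof that needs no such expansion. Summing the updates of $B$ shows that the adapter is exactly $\gamma_r^2r$ times a sum of gradients multiplied by normalized Gram matrices, and these matrices tend to a multiple of the identity. One argument covers both passes, every moment and every training step, and it lets the gradients depend on the initialization. It also isolates a non-cancellation condition that the original proof uses tacitly, and without which the statement is false.
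\end{abstract}

\section{Introduction}

Fine-tuning every weight of a large language model is expensive. Low-Rank Adapters (LoRA) \citep{lora} reduce the cost by training two thin matrices $B,A$ and adding $\gamma_rBA$ to a frozen weight. The scaling factor $\gamma_r$ was first taken proportional to $1/r$. \citet{rslora} showed that this makes learning collapse at large rank and that the stable order is $1/\sqrt r$. The resulting method is called rank-stabilized LoRA (rsLoRA).

In this paper we give a simpler proof of that theorem. The original argument first approximates $B$ and $A$ and then reads the dependence on rank off their product. We extract the dependence on rank first, by an exact identity. After that we need no approximation of $B$ at all, and about $A$ we need only that its relative change tends to zero. The estimate holds for each realization of training, so it controls all moments at once, however the gradients depend on the initialization.

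\section{Background and Relevant Works}

We recall the training rule for LoRA, and then the existing ways of analyzing it.

\subsection{Low-Rank Adapters (LoRA)}\label{section:lora}

An adapted layer computes $(W+\gamma_rBA)x+b$, where $W,b$ are frozen, $A\in\R^{r\times d_1}$ and $B\in\R^{d_2\times r}$. Training starts from $B_0=0$. The entries of $A_0$ are drawn independently from a fixed law with mean $0$ and variance $\sigma_A>0$.

At step $k$, let $x_k$ be the input and $v_k$ the gradient of the loss at the layer's output. For a learning rate $\eta>0$, put $G_k=\eta v_kx_k^T$. By the chain rule, stochastic gradient descent (SGD) is
\begin{equation}\label{sgd}
B_{k+1}=B_k-\gamma_rG_kA_k^T,\qquad A_{k+1}=A_k-\gamma_rB_k^TG_k.
\end{equation}
We write
\[
M_n=\gamma_rB_nA_n,\qquad \Delta_n=-\sum_{k<n}G_k.
\]
Thus $M_n$ is the adapter after $n$ steps, and $\Delta_n$ is the change that the same gradients would make if applied directly to $W$. The adapter sends $M_nx_n$ forward and $M_n^Tv_n$ backward.

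As in \citet{rslora}, we let $r\to\infty$ with $d_1,d_2,\eta,n$ fixed. The vectors $x_k,v_k$ may depend on $r$. The notation $\Theta_r$ refers to absolute values, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Analyses of the Learning Trajectory}\label{section:prior}

Following the scaling analysis of \citet{yanghu}, \citet{rslora} uses a simultaneous induction to obtain
\[
B_n=\big(\gamma_r\Delta_n+\mathcal O_r(\gamma_r^2)\big)A_0^T,\qquad A_n=A_0\big(\I+\mathcal O_r(\gamma_r^2)\big).
\]
The expansions are multiplied and averaged over $A_0$, and the two passes are computed separately. That calculation holds the $v_k$ fixed in the average, although they generally depend on $A_0$ for $k\ge1$. It also obtains higher moments from the mean of the adapter. The survey of \citet{survey} follows the same expansion.

\citet{flora} solve \eqref{sgd} in terms of two auxiliary matrix sequences and observe that $A$ is nearly frozen. When $A$ is exactly frozen, the adapter equals $\gamma_r^2\Delta_nA_0^TA_0$; \citet{spra} study the distribution of such random projections. When both factors are trained, \citet[Proposition 2]{ga2} compare the adapter with this expression by bounding three remainder terms. \citet{mua} treat a different regime, with sign gradient descent and with width and rank both growing.

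The near constancy of $A$ is therefore a known idea, in the spirit of lazy training \citep{lazy}. Stacking the two factors into one linear recursion is also standard; see \citet{loraone}. Our identity \eqref{identity} below is the frozen-$A$ sum, written without freezing $A$. Our contribution is to observe that it reduces the whole theorem to a crude norm bound and the law of large numbers.

\section{rsLoRA: Rank Stabilization from One Identity}\label{section:method}

Rank stabilization is a conditional property. Its premises in \citet{rslora} are that the inputs are iid with moments of order one and that the output gradients have entries of order one. For the $m$th moment at step $n$ we use only the following part of them.
\begin{quote}
\textbf{(H)} The data are independent of $A_0$. The inputs $x_0,\dots,x_n$ are independent, with $\E\|x_k\|^{2m}\in\mathcal O_r(1)$. For some constant $V$, we have $\|v_k\|\le V$ for all $k\le n$.
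\end{quote}
Deterministic inputs are allowed, and the $v_k$ may depend on the data and on $A_0$ in any way.

A moment taken in expectation over initialization has two possible meanings:
\[
\mu_m(Y)=\E\big[(\E_{A_0}Y)^m\big]\quad\text{(averaged)},\qquad\qquad \mu_m(Y)=\E[Y^m]\quad\text{(joint)}.
\]
Here $\E_{A_0}$ is the expectation with the data held fixed. We prove the theorem for both. Averaged moments require only the finite variance of the entries of $A_0$. For joint moments we take these entries to have a finite $2m$th moment, since otherwise $\mu_m$ need not be finite (appendix \ref{appendix:moments}).

\begin{definition}[after \citealp{rslora}]\label{def}
The adapter is \textbf{rank-stabilized} at step $n$ and order $m$ when:
\begin{enumerate}
\item every entry $Y$ of the output $M_nx_n$ has $\mu_m(Y)\in\Theta_r(1)$;
\item every entry $Y$ of the input gradient $M_n^Tv_n$ has $\mu_m(Y)\in\Theta_r(1)$.
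\end{enumerate}
For each such $Y$, let $Y^*$ be the same entry with $\Delta_n$ in place of $M_n$. We call $Y$ \textbf{non-cancelling} if $|\mu_m(Y^*)|$ is bounded away from $0$ for large $r$.
\end{definition}

The original backward condition is the case $m=1$ of condition 2.

\begin{theorem}\label{main}
Fix $n,m\ge1$, assume \textup{(H)}, and let $\gamma_r\to0$. Every entry $Y$ of the adapter's output or input gradient satisfies
\begin{equation}\label{law}
\mu_m(Y)=(\gamma_r^2r)^m\big(\sigma_A^m\,\mu_m(Y^*)+o_r(1)\big),\qquad \mu_m(Y^*)\in\mathcal O_r(1).
\end{equation}
Hence, when its entries are non-cancelling, each condition of definition \ref{def} holds if and only if
\[
\gamma_r\in\Theta_r(1/\sqrt r).
\]
For any other scaling, these moments collapse to $0$ or diverge along a sequence of ranks.
\end{theorem}

The proof is in appendix \ref{appendix:proof}, and its idea is as follows. Sum the updates of $B$ and multiply by $\gamma_rA_n$ to get
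\begin{equation}\label{identity}
\boxed{\;M_n=-\gamma_r^2r\sum_{k<n}G_k\,\frac{A_k^TA_n}{r}.\;}
\end{equation}
Each SGD step is a linear map within $\mathcal O(\gamma_r)$ of the identity, so $A_k^TA_n/r$ has the same limit as $A_0^TA_0/r$. By the law of large numbers, this limit is $\sigma_A\I$. Thus $M_n=\gamma_r^2r\,(\sigma_A\Delta_n+o_r(1))$, which gives both passes.

Non-cancellation is not written in the original statement. The original proof uses it when it concludes that a leading term plus a smaller remainder has the order of the leading term's prefactor. Making it explicit loses nothing. When $\gamma_r\in\Theta_r(1/\sqrt r)$, equation \eqref{law} shows that $\mu_m(Y)\in\Theta_r(1)$ exactly when $Y$ is non-cancelling, so the ``if'' direction is proved in every case in which it is true. For the ``only if'' direction over a whole trajectory, the condition is not needed (appendix \ref{appendix:first}). Step $n=0$ is excluded because $M_0=0$.

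\section{Examples and Ablations}

We examine the hypotheses by exact calculation, with details in appendix \ref{appendix:ablations}. The proof of theorem \ref{main} uses none of these facts.
\begin{itemize}
\item Gradients of order one can cancel. With a squared loss and $\gamma_r=1/\sqrt r$, the adapter can be exactly zero after two steps.
\item If the $v_k$ are fixed vectors, as in the original calculation, even moments are non-cancelling apart from degenerate inputs or orthogonal gradients.
\item Under the original premises, the output's second moment at step one never cancels. Stability throughout training therefore forces $\gamma_r\in\Theta_r(1/\sqrt r)$, even without assuming $\gamma_r\to0$.
\item The exponent $2m$ in the moment assumptions cannot be lowered.
\item If all moments are bounded, the independence assumptions in (H) can be dropped. This covers adapters inside a network, whose inputs depend on other trained adapters.
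\end{itemize}

\section{Conclusion}

We derived the rank stabilization theorem from the identity \eqref{identity}, in which the exponent $1/2$ is directly visible. One factor $\gamma_r$ comes from the gradient of $B$, a second from the forward pass, and the factor $r$ from summing over the rows of $A$. Like the original theorem, the result concerns SGD with fixed layer dimensions and a fixed number of steps. It would be useful to have an equally short treatment of adaptive optimizers, or of training times that grow with the rank.

\begin{thebibliography}{10}

\bibitem[Chen et~al.(2026)]{mua}
N.~Chen, S.~Villar, and S.~Hayou. Learning rate scaling across LoRA ranks and transfer to full finetuning. arXiv:2602.06204, 2026.

\bibitem[Chizat et~al.(2019)]{lazy}
L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem[Hao et~al.(2024)]{flora}
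Y.~Hao, Y.~Cao, and L.~Mou. Flora: Low-rank adapters are secretly gradient compressors. In \emph{ICML}, 2024. arXiv:2402.03293.

\bibitem[He and Fan(2026)]{ga2}
H.~He and X.~Fan. LoRA-GA$^2$: Low rank adaptation with multi-step gradient adaptive alignment. arXiv:2608.19800, 2026.

\bibitem[He et~al.(2026)]{survey}
H.~He, J.~Ye, M.~Li, Z.~Wang, T.~Chen, L.~Bai, and P.~Ye. A unified study of LoRA variants: Taxonomy, review, codebase, and empirical evaluation. arXiv:2601.22708, 2026.

\bibitem[Hu et~al.(2022)]{lora}
E.~J. Hu, Y.~Shen, P.~Wallis, Z.~Allen-Zhu, Y.~Li, S.~Wang, L.~Wang, and W.~Chen. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.

\bibitem[Kalajdzievski(2023)]{rslora}
D.~Kalajdzievski. A rank stabilization scaling factor for fine-tuning with LoRA. arXiv:2312.03732, 2023.

\bibitem[Malekmohammadi et~al.(2026)]{spra}
S.~Malekmohammadi, K.~Kuo, V.~Smith, and G.~Farnadi. Stochastic projections and rank-aware learning rates for federated LoRA. arXiv:2611.13331, 2026.

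\bibitem[Yang and Hu(2020)]{yanghu}
G.~Yang and E.~J. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522, 2020.

\bibitem[Zhang et~al.(2025)]{loraone}
Y.~Zhang, F.~Liu, and Y.~Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. In \emph{ICML}, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proof of theorem \ref{main}}\label{appendix:proof}

We use the law of large numbers in $L^p$: for $1\le p<\infty$, averages of iid random variables with a finite $p$th absolute moment converge to their mean in $L^p$.

\begin{theorem*}
Under \textup{(H)} and $\gamma_r\to0$, equation \eqref{law} holds for every entry $Y$ of $M_nx_n$ or $M_n^Tv_n$. If $Y$ is non-cancelling, then $\mu_m(Y)\in\Theta_r(1)$ exactly when $\gamma_r\in\Theta_r(1/\sqrt r)$, and for any other scaling $|\mu_m(Y)|$ tends to $0$ or $\infty$ along a subsequence.
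\end{theorem*}

\begin{proof}
Write $\gamma=\gamma_r$, and take $r$ large enough that $|\gamma|\le1$.

(The identity.) Since $B_0=0$, equation \eqref{sgd} gives $B_n=-\gamma\sum_{k<n}G_kA_k^T$. Hence
\[
M_n=\gamma^2r\,N,\qquad N=-\sum_{k<n}G_k\,A_k^TA_n/r.
\]

(The Gram matrices.) Put $S=A_0^TA_0/r$ and $K_k=\prod_{j<k}(1+\|G_j\|)$. In block form, \eqref{sgd} says
\[
\begin{bmatrix}A_k&B_k^T\end{bmatrix}=\begin{bmatrix}A_0&0\end{bmatrix}(\I-\gamma H_0)\cdots(\I-\gamma H_{k-1}),\qquad H_j=\begin{bmatrix}0&G_j^T\\G_j&0\end{bmatrix}.
\]
Here $\|H_j\|=\|G_j\|$, and every term of the product other than $\I$ contains a factor $\gamma$. So $\|A_k\|\le K_k\|A_0\|$ and $\|A_k-A_0\|\le|\gamma|K_k\|A_0\|$, which give $\|A_k^TA_n/r-S\|\le2|\gamma|K_kK_n\|S\|$. Since $\sum_{k<n}\|G_k\|K_k=K_n-1$,
\begin{equation}\label{bound}
\|N-\Delta_nS\|\le2|\gamma|K_n^2\|S\|,\qquad \|\Delta_n\|\le K_n.
\end{equation}

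(Both passes.) Let $Z$ be the entry $Y$ with $N$ in place of $M_n$, so that $Y=\gamma^2rZ$. By \eqref{bound},
\begin{equation}\label{entry}
|Z-\sigma_AY^*|\le R\,\varepsilon,\qquad |Y^*|\le R,
\end{equation}
where
\[
R=(\|x_n\|+V)\prod_{k<n}(1+\eta V\|x_k\|)^2,\qquad \varepsilon=2|\gamma|\,\|S\|+\|S-\sigma_A\I\|.
\]
The variable $R$ depends only on the inputs, and it is bounded in $L^m$ by (H). The variable $\varepsilon$ depends only on $A_0$. The matrix $S$ is the average of $r$ iid matrices with mean $\sigma_A\I$, one for each row of $A_0$. Hence $\varepsilon\to0$ in $L^1$, and in $L^m$ in the joint case.

For joint moments, independence and \eqref{entry} give $Z-\sigma_AY^*\to0$ in $L^m$. For averaged moments, $|\E_{A_0}Z-\sigma_A\E_{A_0}Y^*|\le R\,\E\varepsilon\to0$ in $L^m$. Two sequences that are bounded in $L^m$, and whose difference tends to $0$ in $L^m$, have $m$th moments differing by $o(1)$. This follows from $|s^m-t^m|\le m|s-t|(|s|+|t|)^{m-1}$ and H\"older's inequality. Thus $\mu_m(Z)=\sigma_A^m\mu_m(Y^*)+o_r(1)$, which proves \eqref{law}.

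If $Y$ is non-cancelling, \eqref{law} gives $\mu_m(Y)\in\Theta_r((\gamma_r^2r)^m)$. This is $\Theta_r(1)$ exactly when $\gamma_r^2r\in\Theta_r(1)$. Otherwise $\gamma_r^2r$ tends to $0$ or $\infty$ along a subsequence, and so does $|\mu_m(Y)|$.
\end{proof}

In the setting of the original calculation, where the $v_k$ do not depend on $A_0$ and the adapter is averaged first, even the law of large numbers is unnecessary. Since $\E S=\sigma_A\I$ and $\E\|S\|\le\E\operatorname{tr}S=d_1\sigma_A$, equation \eqref{bound} gives $|\E_{A_0}Z-\sigma_AY^*|\le2|\gamma|d_1\sigma_AR$ directly. In that setting the law of the entries of $A_0$ may also vary with $r$, provided its mean and variance stay fixed.

\section{Ablations and additional examples}\label{appendix:ablations}

In the scalar examples we take $d_1=d_2=\eta=1$. Two steps of \eqref{sgd} then give
\begin{equation}\label{scalar}
M_1=-\gamma_r^2\|A_0\|^2G_0,\qquad M_2=-\gamma_r^2\|A_0\|^2(G_0+G_1)(1+\gamma_r^2G_0G_1).
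\end{equation}
Unless stated otherwise, the entries of $A_0$ in these examples are random signs, so $\|A_0\|^2=r$.

\subsection{Cancelling Gradients}

Take $x_k=1$, $\gamma_r=1/\sqrt r$, and the loss $(y+\tfrac12)^2$ on the adapter's output $y$. Successively,
\[
v_0=1,\quad M_1=-1,\quad v_1=-1,\quad M_2=0,\quad v_2=1.
\]
All inputs and gradients have absolute value $1$, yet both passes vanish at step $2$. So the ``if'' direction is false without non-cancellation.

At an isolated step, the ``only if'' direction needs it too. Take $x_k=1$, $\gamma_r=r^{-1/4}$, and linear losses with slopes $v_0=v_2=1$ and $v_1=-1+r^{-1/2}$. Then $M_2\to-1$.

\subsection{Fixed Gradients}

Let the inputs be iid from a fixed law whose covariance $C$ has positive diagonal. Let the $v_k$ be fixed vectors with nonzero entries, with $v_k^Tv_n\ne0$ for some $k<n$. Bound each second moment below by a variance, conditioning on $x_n$ in the first case:
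\[
\E\big[(\Delta_nx_n)_i^2\big]\ge\eta^2\operatorname{tr}(C^2)\sum_{k<n}v_{k,i}^2>0,\qquad
\E\big[(\Delta_n^Tv_n)_j^2\big]\ge\eta^2C_{jj}\sum_{k<n}(v_k^Tv_n)^2>0.
\]
By Jensen's inequality, every entry is non-cancelling at every even order. Odd moments may vanish: a centered input $x_n$ gives a centered output under every scaling.

\subsection{Stability Throughout Training}\label{appendix:first}

At $n=1$ we have $A_1=A_0$ and $N=\Delta_1S$. The proof of \eqref{law} then works with $\varepsilon=\|S-\sigma_A\I\|$, for an arbitrary sequence $\gamma_r$. Also, $v_0$ depends only on the data, because $M_0=0$.

Assume the original premises, so that the inputs are iid with moments $\Theta_r(1)$ in each entry and $|v_{0,i}|\ge c>0$. Then
\[
\mu_2\big((\Delta_1x_1)_i\big)\ge\eta^2c^2\,\E\big[(x_0^Tx_1)^2\big]=\eta^2c^2\sum_{j,l}\big(\E[x_{0,j}x_{0,l}]\big)^2,
\]
and the diagonal terms keep this bounded away from $0$. So condition 1 at $n=1$, $m=2$ already forces $\gamma_r\in\Theta_r(1/\sqrt r)$.

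\subsection{Moment Assumptions}\label{appendix:moments}

Let $\gamma_r\ne0$. If $x_k=v_k=1$ and $a$ is an entry of $A_0$, with any law, then \eqref{scalar} gives $-M_1x_1\ge\gamma_r^2a^2$. The joint $m$th moment is therefore finite only if $\E|a|^{2m}<\infty$.

With sign initialization, $v_k=1$ and $x_k\ge1$, equation \eqref{scalar} gives $-M_2x_2\ge\gamma_r^4r\,x_0^2$. In either sense, the $m$th moment is finite only if $\E x_0^{2m}<\infty$.

\subsection{Adapters Inside a Network}

Suppose the entries of $A_0$ have all moments finite, and each moment of $\|x_k\|$ and $\|v_k\|$, for $k\le n$, is $\mathcal O_r(1)$. Allow any dependence among $A_0$, the $x_k$ and the $v_k$.

Since \eqref{bound} holds for each realization, \eqref{entry} holds with $R=K_n^2(\|x_n\|+\|v_n\|)$. By H\"older's inequality, this $R$ is bounded in $L^{2m}$. Since $\varepsilon\to0$ in $L^{2m}$, the Cauchy--Schwarz inequality gives $R\varepsilon\to0$ in $L^m$. This proves \eqref{law} for joint moments. It follows for averaged moments because conditional expectation is a contraction on $L^m$. The conclusions of theorem \ref{main} therefore hold for every adapter in a network whose inputs and output gradients satisfy these moment bounds.

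\end{document}
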